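\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimH}{\dim_{\mathrm H}}

\begin{document}

\title{Convergence of Marginal Entropies:\\ One Direction versus Almost All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for densities of finite entropy converging in total
variation on a bounded domain, convergence of the entropy of one
$k$-dimensional marginal forces convergence of the marginal entropies
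in mean over all $k$-dimensional subspaces, provided
$\|f_n-f\|_1\log(2+|H(f_n)|)\to0$. The joint entropy need not converge.
Under the same hypotheses, convergence in mean is equivalent to uniform
integrability of $f_n|\log Uf_n|$, where $U$ is a Riesz potential. A
Besicovitch-type construction shows that the growth condition is sharp.
When the joint entropies are bounded, the implication also holds under
weak convergence. A summability condition on $\|f_n-f\|_1$ upgrades
convergence in mean to convergence almost everywhere. Under this
condition, for planar densities with bounded joint entropies, we
determine the largest possible Hausdorff dimension of the set of
directions that lose a given amount of entropy.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, marginals, uniform integrability, Riesz
potential, projection theorems.
\end{IEEEkeywords}

\section{Introduction}

Suppose that densities $f_n$ on $\R^d$ converge to $f$, and that
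differential entropy converges along one linear measurement. What
follows for the other measurements? Writing $f_V$ for the marginal of
$f$ on a $k$-dimensional subspace $V$, we ask whether
\begin{multline}\label{eq:question}
 H(f_{n,W})\to H(f_W)\ \text{for one }W\\
 \Longrightarrow\quad H(f_{n,V})\to H(f_V)\ \text{for most }V,
\end{multline}
where $H(f)=-\int f\log f$.

Sufficient conditions for $H(f_n)\to H(f)$ were given by Godavarti and
Hero~\cite{GH}, Piera and Parada~\cite{PP}, and Ghourchian, Gohari, and
Amini~\cite{GGA}. Godavarti~\cite{G} traced these conditions to uniform
integrability and tightness of $f_n|\log f_n|$, and showed that uniform
integrability characterizes entropy convergence on bounded domains.
Failure there comes from a vanishing amount of mass that concentrates
enough to remove a fixed amount of entropy. Question~\eqref{eq:question}
asks from which directions this concentration can be seen. We know of no
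earlier work on it.

The closest results belong to the projection theory begun by
Marstrand~\cite{Mar} and Kaufman~\cite{Kau}. Falconer and
Howroyd~\cite{FH} showed that almost every projection of a set has the
largest packing dimension among its projections. Falconer~\cite{Fcap}
bounded the covering numbers of every projection by a capacity times a
logarithm of the scale. Lemma~\ref{lem:potential} adapts that idea to
differential entropy, where no scale is given. Orponen~\cite[Prop.~6.9]{O}
proved a fixed-scale entropy version of Marstrand's theorem for measures
of linear growth. Our planar result uses the Furstenberg estimate of Ren
and Wang~\cite{RW}. We apply it through local entropy averages~\cite{HS}
and a decomposition into blocks of scales of the kind used by Orponen
and Shmerkin~\cite{OS}.

\subsection*{Contributions}

All densities have finite entropy and a common bounded support. Unless
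stated otherwise, $\eps_n=\frac12\|f_n-f\|_1\to0$.

\begin{enumerate}
\item \textbf{Riesz condition} (Section~\ref{sec:riesz}):
If $\eps_n\log(2+|H(f_n)|)\to0$, then \eqref{eq:question} holds in mean
over $V$, and convergence in mean is characterized by a uniform
integrability condition (Theorem~\ref{thm:main}). If also
$\sum_n e^{-t/\eps_n}<\infty$ for all $t>0$, then \eqref{eq:question}
holds for almost every $V$ (Corollary~\ref{cor:ae}).

\item \textbf{Weak convergence} (Section~\ref{sec:riesz}):
If $H(f_n)$ is bounded, then \eqref{eq:question} holds in mean even when
$f_n\to f$ only weakly (Theorem~\ref{thm:weak}).

\item \textbf{Exceptional directions} (Section~\ref{sec:plane}):
Let $d=2$ and assume the same summability. If one marginal entropy
converges and the joint entropy loses at most $D\in(0,\infty)$ in the
limit, then the directions losing at least $t>0$ have Hausdorff
dimension at most $(1-2t/D)^+$ (Theorem~\ref{thm:dim}).

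\item \textbf{Sharpness} (Section~\ref{sec:sharp}):
The growth condition is optimal for all $k<d$. In the plane, so are the
summability condition for almost everywhere convergence and the
dimension bound (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Fix $1\le k<d$. Let $G$ be the set of $k$-dimensional subspaces of
$\R^d$, with its rotation-invariant probability measure $\gamma$, and
let $P_V$ be the orthogonal projection onto $V$. The marginal of a pdf
$g$ is $g_V(y)=\int_{V^\perp}g(y+z)\,dz$. Let $\Pc$ be the set of pdfs
of finite entropy supported in the closed unit ball $B$. Every bounded
domain reduces to $B$ by a dilation. Logarithms are natural unless
stated otherwise, $h$ is the binary entropy function, and $C$ denotes
constants depending only on $d$.

\begin{definition}[Entropy losses]
For $f_n,f\in\Pc$, the \emph{joint}, \emph{marginal}, and \emph{least}
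losses are
\begin{gather*}
 D_n=H(f)-H(f_n),\\
 L_n(V)=H(f_V)-H(f_{n,V}),\qquad a_n=\inf_{V\in G}L_n(V).
\end{gather*}
\end{definition}

We put $\eps_n=\frac12\|f_n-f\|_1$. For pdfs, $\eps_n\to0$ is equivalent
to convergence in measure~\cite[Lem.~4]{G}. Indices with $\eps_n=0$ have
no losses and are ignored. UI stands for uniformly integrable.

\subsection{Classical tools}

A pdf supported on a set of volume $v$ has entropy at most $\log v$.
With the chain rule, this gives
\begin{equation}\label{eq:basic}
 H(g)-C\le H(g_V)\le C,\qquad g\in\Pc.
\end{equation}
Entropy is concave, and
\begin{multline}\label{eq:mix}
 0\le H((1-\eps)u+\eps g)\\
 -(1-\eps)H(u)-\eps H(g)\le h(\eps).
\end{multline}
It is weakly upper semicontinuous on laws with a common compact support.
In particular, $V\mapsto H(g_V)$ is Borel. For a uniformly random
$j$-dimensional subspace $V$ and Borel $F\ge0$, polar coordinates give
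\begin{equation}\label{eq:polar}
 \E\int_VF=c_{d,j}\int_{\R^d}F(z)\,|z|^{j-d}\,dz.
\end{equation}

\begin{theorem}[Godavarti {\cite[Thm.~7]{G}}]\label{thm:G}
Let pdfs $p_n$ converge in measure to a pdf $p$ of finite entropy on a
bounded domain. Then $H(p_n)\to H(p)$ exactly when
$\{p_n|\log p_n|\}$ is UI, provided each $H(p_n)$ is finite.
\end{theorem}

\begin{theorem}[Besicovitch; see {\cite[Thm.~2.19]{Mat}}]\label{thm:max}
For probability measures $\mu,\mu'$ on $\R^d$ and $t>0$, the set of $x$
such that $\mu'(B(x,r))>t\mu(B(x,r))$ for some $r>0$ has $\mu$-measure
at most $C/t$.
\end{theorem}

\subsection{Reduction to the excess density}

When $0<\eps_n<1$, define pdfs $g_n,w_n,u_n$ by
$\eps_ng_n=(f_n-f)^+$, $\eps_nw_n=(f-f_n)^+$, and
$(1-\eps_n)u_n=\min(f_n,f)$. Then
\begin{equation}\label{eq:split}
\begin{aligned}
 f_n&=(1-\eps_n)u_n+\eps_ng_n,\\
 f&=(1-\eps_n)u_n+\eps_nw_n.
\end{aligned}
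\end{equation}
Each of the three is at most a multiple of $f_n$ or $f$, and so belongs
to $\Pc$.

\begin{lemma}\label{lem:reduce}
Let $f_n,f\in\Pc$ and $\eps_n\to0$. Then $\eps_nH(w_n)\to0$ and,
uniformly in $V$,
\begin{align*}
 D_n&=-\eps_nH(g_n)+o(1),\\
 L_n(V)&=-\eps_nH(g_{n,V})+o(1).
\end{align*}
In particular, $-o(1)\le L_n(V)\le D_n+o(1)$ uniformly in $V$.
\end{lemma}

\begin{proof}
Since $\eps_nw_n\le f$, dominated convergence gives
\[
 -\eps_nH(w_n)\le\int(f-f_n)^+\log^+\!f+\eps_n\log\frac1{\eps_n}\to0.
\]
By \eqref{eq:basic}, both $\eps_n|H(w_n)|$ and
$\sup_V\eps_n|H(w_{n,V})|$ tend to zero. Apply \eqref{eq:mix} to the two
lines of \eqref{eq:split} and to their marginals, and subtract. The last
claim follows from \eqref{eq:basic}.
\end{proof}

Convergence of the joint entropy therefore implies uniform convergence
of the marginal entropies. The lemma also produces examples. Given
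$\eps_n\to0$ and pdfs $g_n$ on a fixed bounded set, let $f$ be uniform
on a ball disjoint from that set, and put
\begin{equation}\label{eq:recipe}
 f_n=(1-\eps_n)f+\eps_ng_n.
\end{equation}
The prescribed $\eps_n$ and $g_n$ are then those of \eqref{eq:split}.

\begin{example}[Marginals can miss the joint loss]\label{ex:ring}
Take $d=2$ and $\eps_n=1/n$ in \eqref{eq:recipe}. If $g_n$ is uniform on
a disc of radius $e^{-n}$, then $D_n\to2$ and $L_n(V)\to1$ for all $V$.
If $g_n$ is uniform on $\{1-e^{-n}\le|x|\le1\}$, then $D_n\to1$. Its
marginals are mixtures of arcsine laws with radii in $[1/2,1]$, so their
entropies are bounded, and $L_n\to0$ uniformly.
\end{example}

\begin{example}[Unbounded supports]\label{ex:unbounded}
Use \eqref{eq:recipe} with $\eps_n=1/n$ and $g_n$ uniform on
$[0,1]\times[0,e^n]$. By \eqref{eq:mix}, $H(f_n)$ is bounded,
$L_n\to0$ on the horizontal axis, and $L_n\to-1$ on every other line.
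Thus \eqref{eq:question} needs some control of the tails.
\end{example}

\section{The Riesz Condition}\label{sec:riesz}

For a pdf $g$ of bounded support, define
\[
 Ug(x)=\int\frac{g(y)}{|x-y|^k}\,dy,\qquad J(g)=\int g\log Ug.
\]
If $g\in\Pc$, then $Ug\ge2^{-k}$ on $B$, so $J(g)\ge-k\log2$.
Lemma~\ref{lem:potential} shows that $J(g)$ is finite.

\begin{theorem}[One marginal controls the average]\label{thm:main}
Let $f_n,f\in\Pc$ with $\eps_n\to0$, and put
\[
 \kappa=\limsup_n\,\eps_n\log(2+|H(f_n)|).
\]
Then
\begin{equation}\label{eq:gap}
 \limsup_n\int_G(L_n-a_n)\,d\gamma\le\kappa.
\end{equation}
If $\kappa=0$, then $a_n=J(f_n)-J(f)+o(1)$, and the following are
equivalent:
\begin{enumerate}
\item[\textup{(i)}] $L_n(V_n)\to0$ for some sequence $V_n\in G$;
\item[\textup{(ii)}] $\int_G|L_n|\,d\gamma\to0$;
\item[\textup{(iii)}] $\{f_n|\log Uf_n|\}$ is UI.
\end{enumerate}
\end{theorem}

The proof compares both the average and the largest marginal entropy
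with $-J$. The comparison has an error logarithmic in the joint entropy.
We apply it to the excess density, so that this error is multiplied
by $\eps_n$.

\begin{lemma}[Potential inequalities]\label{lem:potential}
For all $g\in\Pc$, $W\in G$, and $0<\eta\le1$,
\begin{gather}
 J(g)\le-(1-\eta)H(g_W)-\eta H(g)+\log(C/\eta),\label{eq:interp}\\
 J(g)\le-H(g_W)+\log(2+|H(g)|)+C,\label{eq:every}\\
 \int_Ge^{-H(g_V)-J(g)}\,d\gamma(V)\le C.\label{eq:average}
\end{gather}
\end{lemma}

\begin{proof}
For $j\ge-1$, $x\in\R^d$, and $y\in W$, put
\begin{align*}
 R_j(x)&=2^{jd}\int_{B(x,2^{-j})}g,\\
 S_j(y)&=2^{jk}\int_{W\cap B(y,2^{-j})}g_W.
\end{align*}
Both functions have integral at most $C$. Splitting into dyadic annuli
gives, for $x\in B$,
\[
 Ug(x)\le2^k\sum_{j\ge-1}2^{-j(d-k)}R_j(x).
\]
Since $P_W$ does not increase distances, the $j$th summand is also at
most $S_j(P_Wx)$. It is therefore at most
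$2^{-j\eta(d-k)}S_j(P_Wx)^{1-\eta}R_j(x)^\eta$.

Let $X\sim g$. The ratios $S_j(P_WX)/g_W(P_WX)$ and $R_j(X)/g(X)$ have
mean at most $C$. By H\"older's inequality,
\[
 \E\frac{Ug(X)}{g_W(P_WX)^{1-\eta}g(X)^\eta}
 \le C\sum_{j\ge-1}2^{-j\eta(d-k)}\le\frac C\eta.
\]
Jensen's inequality gives \eqref{eq:interp}. The choice
$\eta=1/(2+|H(g)|)$, with \eqref{eq:basic}, gives \eqref{eq:every}.

Next, $g_V(P_Vx)=\int_{V^\perp}g(x+z)\,dz$ has $\gamma$-average
$c_{d,d-k}\,Ug(x)$ by \eqref{eq:polar}. Jensen's inequality gives
\[
 e^{-H(g_V)-J(g)}\le\E\,\frac{g_V(P_VX)}{Ug(X)},
\]
and integration over $V$ proves \eqref{eq:average}.
\end{proof}

\begin{lemma}\label{lem:J}
If $f_n,f\in\Pc$ and $\eps_n\to0$, then
$J(f_n)-J(f)=\eps_nJ(g_n)+o(1)$.
\end{lemma}

\begin{proof}
Let $u,g\in\Pc$. We have
$Ug(x)=k\int_0^\infty r^{-k-1}\bigl(\int_{B(x,r)}g\bigr)dr$. So if
$Ug(x)>t\,Uu(x)$, some ball centered at $x$ has $g$-mass greater than
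$t$ times its $u$-mass. Theorem~\ref{thm:max} yields
$\int u\sqrt{Ug/Uu}\le C$, and the same holds with $u,g$ exchanged.

The difference $J((1-\eps)u+\eps g)-(1-\eps)J(u)-\eps J(g)$ equals
\begin{multline*}
 (1-\eps)\int u\log\Bigl(1-\eps+\eps\frac{Ug}{Uu}\Bigr)\\
 +\eps\int g\log\Bigl(\eps+(1-\eps)\frac{Uu}{Ug}\Bigr).
\end{multline*}
This is at least $-h(\eps)$. It is at most $C\sqrt\eps$, because
$\log(1+s)\le\sqrt s$. Apply these bounds to both lines of
\eqref{eq:split}. Finally, $\eps_nJ(w_n)\to0$ by
Lemma~\ref{lem:reduce} and \eqref{eq:interp} with $\eta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b_n=J(f_n)-J(f)$. By Lemmas~\ref{lem:reduce} and~\ref{lem:J},
uniformly in $V$,
\[
 L_n(V)-b_n=\eps_n\bigl(-H(g_{n,V})-J(g_n)\bigr)+o(1).
\]
Lemma~\ref{lem:reduce} also gives $|H(g_n)|\le(|H(f_n)|+O(1))/\eps_n$.
Since $\eps_n\log\eps_n\to0$, inequality \eqref{eq:every} implies
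\begin{equation}\label{eq:lower}
 \limsup_n\,(b_n-a_n)\le\kappa.
\end{equation}
By \eqref{eq:average} and Markov's inequality, there are positive
numbers $r_n\to0$ such that
\begin{equation}\label{eq:tail}
 \gamma\{L_n>b_n+r_n+t\}\le e^{-t/\eps_n},\qquad t>0.
\end{equation}
Hence $\int(L_n-b_n)^+d\gamma\le r_n+\eps_n\to0$. Together with
\eqref{eq:lower}, this proves \eqref{eq:gap}. If $\kappa=0$, it also
gives $a_n-b_n\to0$ and $\int|L_n-b_n|\,d\gamma\to0$.

\medskip\noindent\textbf{(i)$\Leftrightarrow$(ii):}
By Lemma~\ref{lem:reduce}, $\liminf a_n\ge0$, so (i) means $a_n\to0$.
Thus each of (i) and (ii) is equivalent to $b_n\to0$.

\medskip\noindent\textbf{(ii)$\Leftrightarrow$(iii):}
The operator $U$ is bounded on $L^1(B)$. Hence the nonnegative
integrable functions $F_n=f_n\log(2^kUf_n)$ converge in measure to
$F=f\log(2^kUf)$. Since $\int F_n-\int F=b_n$, the theorems of
Scheff\'e and Vitali show that $b_n\to0$ exactly when $\{F_n\}$ is UI.
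The functions $F_n$ and $f_n|\log Uf_n|$ differ by at most
$(k\log2)f_n$, and $\{f_n\}$ is UI.
\end{proof}

\subsection{Almost every subspace}

\begin{corollary}\label{cor:ae}
In Theorem~\ref{thm:main}, suppose that $\kappa=0$ and
\begin{equation}\label{eq:sum}
 \sum_ne^{-t/\eps_n}<\infty\quad\text{for every }t>0.
\end{equation}
Then $L_n(V)-a_n\to0$ for $\gamma$-almost every $V$. In particular, if
$L_n(W)\to0$ for one $W$, then $L_n(V)\to0$ for almost every $V$.
\end{corollary}

\begin{proof}
Apply the Borel--Cantelli lemma to \eqref{eq:tail}, and use
$L_n\ge a_n=b_n+o(1)$.
\end{proof}

Condition \eqref{eq:sum} holds whenever $\eps_n=o(1/\log n)$.

\begin{remark}[Applications]
For densities in $\Pc$ with $\eps_n\to0$ and $\kappa=0$, it is enough to
verify any of the criteria of \cite{GH,PP,GGA,G} on a single marginal.
For instance, if the densities of the first coordinate are uniformly
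bounded, then the entropies of the one-dimensional marginals converge in
mean over all directions.
\end{remark}

\subsection{Weak convergence}

\begin{theorem}\label{thm:weak}
Let $f_n,f\in\Pc$ with $f_n\,dx\to f\,dx$ weakly and
$\sup_n|H(f_n)|<\infty$. If $L_n(W)\to0$ for one $W\in G$, then
$\int_G|L_n|\,d\gamma\to0$.
\end{theorem}

\begin{proof}
Here $C'$ denotes constants that may also depend on $\sup_n|H(f_n)|$.

\medskip\noindent\textbf{The given marginal:}
Put $p_n=f_{n,W}$ and $p=f_W$. Pinsker's inequality gives
\[
 \tfrac18\|p_n-p\|_1^2\le
 H\bigl(\tfrac{p_n+p}2\bigr)-\tfrac12H(p_n)-\tfrac12H(p).
\]
By upper semicontinuity, $\|p_n-p\|_1\to0$ (a known fact;
cf.~\cite{BL}). So $\{p_n|\log p_n|\}$ is UI by Theorem~\ref{thm:G}.

\medskip\noindent\textbf{Large values:}
For large $M$, write $f_n=(1-\beta)u+\beta g$, where $u,g$ are pdfs and
$\beta g=f_n\1_{\{f_n>M\}}$. Terms involving $g$ are omitted if
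$\beta=0$. Then $\beta\le C'/\log M$, $u\le2M$, and $\beta|H(g)|\le C'$.
Since $\beta g_W\le p_n$, for every $T\ge1$ we have
\[
 -\beta H(g_W)\le\beta\log\frac T\beta+\int_{\{p_n>T\}}p_n\log p_n.
\]
By \eqref{eq:every}, \eqref{eq:average}, and Jensen's inequality,
\[
 -\beta\int H(g_V)\,d\gamma\le-\beta H(g_W)+\beta\log\frac{C'}\beta.
\]
It follows that
\[
 h(\beta)+\beta\int\bigl(C-H(g_V)\bigr)\,d\gamma\le\omega(M),
\]
where $\omega(M)$ is independent of $n$ and tends to zero as
$M\to\infty$.

\medskip\noindent\textbf{Bounded values:}
Let a superscript $r\in(0,1]$ denote convolution with the uniform pdf
$\chi_r$ on $B(0,r)$. We have $|1-\hat\chi_r(\xi)|^2\le Cr|\xi|$,
$|\hat u|\le1$, and $\|u\|_2^2\le2M$. Plancherel's theorem and
\eqref{eq:polar} give
\[
 \int\|u^r_V-u_V\|_2^2\,d\gamma
 \le Cr\int|\hat u|^2|\xi|^{k+1-d}\,d\xi\le CMr.
\]
Both marginals are bounded by $CM$ and supported in $B(0,2)$, and
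$t\log t$ is uniformly continuous on $[0,CM]$. Hence
$\int|H(u^r_V)-H(u_V)|\,d\gamma\le\omega_M(r)$, where $\omega_M(r)$ is
independent of $n$ and tends to zero with $r$. By \eqref{eq:mix},
\[
 \int\bigl(H(f^r_{n,V})-H(f_{n,V})\bigr)\,d\gamma
 \le\omega(M)+\omega_M(r).
\]

\medskip\noindent\textbf{Passing to the limit:}
For fixed $r$, $f_n^r\to f^r$ pointwise and boundedly. Therefore
$H(f^r_{n,V})\to H(f^r_V)\ge H(f_V)$, boundedly in $V$. Letting
$n\to\infty$, $r\to0$, and $M\to\infty$ in turn gives
$\limsup\int L_n\,d\gamma\le0$. The $L_n$ are uniformly bounded by
\eqref{eq:basic}, and $\liminf L_n(V)\ge0$ for each $V$ by upper
semicontinuity. Thus $\int L_n^-\,d\gamma\to0$, and the result follows.
\end{proof}

\section{Exceptional Directions in the Plane}\label{sec:plane}

Let $d=2$ and $k=1$, and put
\[
 E_t=\{V\in G:\ \limsup_nL_n(V)\ge t\}.
\]

\begin{theorem}[Dimension bound]\label{thm:dim}
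Let $f_n,f\in\Pc$ satisfy \eqref{eq:sum}. Suppose that
$\limsup D_n\le D$ and $\limsup a_n\le a$, where $0\le a<D/2<\infty$.
Then, for every $t>a$,
\begin{equation}\label{eq:dim}
 \dimH E_t\le\frac{(D-2t)^+}{D-2a}.
\end{equation}
If \eqref{eq:sum} is weakened to $\eps_n\to0$, the same bound holds for
$\{V:\liminf_nL_n(V)\ge t\}$.
\end{theorem}

Table~\ref{tab:summary} places the case $a=0$ beside the results of
Section~\ref{sec:riesz}.

\begin{table}[ht]
\centering
\caption{Consequences of $L_n(W)\to0$ for one $W$, for densities
in $\Pc$.}\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Hypothesis & Conclusion & Reference\\
\midrule
$\eps_n\to0$, $\kappa=0$ & $L_n\to0$ in mean & Thm.~\ref{thm:main}\\
\eqref{eq:sum}, $\kappa=0$ & $L_n\to0$ a.e. & Cor.~\ref{cor:ae}\\
weak limit, $H(f_n)$ bounded & $L_n\to0$ in mean & Thm.~\ref{thm:weak}\\
\eqref{eq:sum}, $d=2$, $\limsup D_n\le D$
 & $\dimH E_t\le(1-\frac{2t}D)^+$ & Thm.~\ref{thm:dim}\\
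\bottomrule
\end{tabular}
\end{table}

The proof rests on an inequality for a single density. Put
$\pi_\alpha(x_1,x_2)=x_2-\alpha x_1$, and write $\pi_\alpha g$ and
$\pi_\alpha\mu$ for the images of a pdf and of a measure. Fix
$\tau\in(0,1)$. For $A\ge1$, call a probability measure $\nu$ on
$[-1,1)$ \emph{$A$-Frostman} if $\nu(I)\le A|I|^\tau$ for every
interval $I$.

\begin{theorem}[Averages over fractal sets of directions]\label{thm:ineq}
For each $\eta>0$ there is $C_0=C_0(\tau,\eta)$ such that every pdf $g$
of finite entropy on $[0,1)^2$ and every $A$-Frostman $\nu$ satisfy
\begin{multline}\label{eq:ineq}
 -\int H(\pi_\alpha g)\,d\nu(\alpha)\le\tau J(g)\\
 +\Bigl(\frac{1-\tau}2+\eta\Bigr)|H(g)|+C_0\log(2A).
\end{multline}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dim}, assuming
Theorem~\ref{thm:ineq}]
The entropies $H(f_n)$ are bounded, so $\kappa=0$.
Theorem~\ref{thm:main} and Lemma~\ref{lem:J} give
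$\eps_nJ(g_n)=a_n+o(1)$. Split $G$ into two arcs and apply a similarity
for each. We may then assume that the supports lie in $[0,1)^2$, and
consider only lines $V$ spanned by $(-\alpha,1)$ with
$\alpha\in[-1,1)$. The similarity changes $H$ and $J$ by constants, and
$H(\pi_\alpha g)=H(g_V)+O(1)$.

Suppose that this part of $E_t$ violates \eqref{eq:dim}, and choose
$\tau$ strictly between the two sides. By Frostman's
lemma~\cite[Thm.~8.8]{Mat}, the Borel set $E_t$ carries an $A$-Frostman
measure $\nu$ for some $A$. The choice of $\tau$ gives
$\tau a+(1-\tau)D/2<t$. Pick $\eta>0$ and $t_1$ with
\[
 t_0:=\tau a+\Bigl(\frac{1-\tau}2+\eta\Bigr)D<t_1<t,
\]
and let $F_n=\{L_n>t_1\}$. If $\nu(F_n)>0$, then $\nu(\cdot\,|F_n)$ is
$A/\nu(F_n)$-Frostman. Apply \eqref{eq:ineq} to this measure and $g_n$,
and multiply by $\eps_n$. Lemma~\ref{lem:reduce} gives
\[
 t_1\le t_0+o(1)+C_0\,\eps_n\log\frac{2A}{\nu(F_n)}.
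\]
So $\nu(F_n)\le2Ae^{-c/\eps_n}$ for some $c>0$ and all large $n$. By
\eqref{eq:sum} and Borel--Cantelli, $\nu(E_t)=0$, a contradiction. For
the last assertion, pass to a subsequence satisfying \eqref{eq:sum}.
\end{proof}

Inequality \eqref{eq:ineq} does not depend on the base of the logarithm.
For the rest of this section we use base $2$.

\subsection{One block of scales}

A nonempty finite family of dyadic squares of side $\delta$ is a
\emph{$(\delta,s,K)$-set} if each dyadic square of side
$r\in[\delta,1]$ contains at most a fraction $Kr^s$ of its members. A
\emph{$\delta$-tube} is the union of the lines $x_2=\alpha x_1+\beta$,
with $(\alpha,\beta)$ ranging over a dyadic $\delta$-square in
$[-1,1)\times\R$. A family of tubes is a $(\delta,s,K)$-set if its
parameter squares form one. Put
\[
 \psi(s)=\min\{s,\ (s+\tau)/2,\ 1\}.
\]

\begin{theorem}[Ren--Wang {\cite[Thm.~4.1]{RW}}]\label{thm:RW}
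Given $\tau$, $s\in(0,2]$, and $\eta>0$, there is $\zeta>0$ such that
the following holds for all small dyadic $\delta$. Take a
$(\delta,s,\delta^{-\zeta})$-set of squares in $[0,1)^2$. For each of
them, take a $(\delta,\tau,\delta^{-\zeta})$-set of $M$ tubes meeting
it. Then at least $M\delta^{-\psi(s)+\eta}$ distinct tubes occur.
\end{theorem}

Let $H_m$ denote Shannon entropy with respect to the dyadic cells of
\emph{generation} $m$, that is, of side $2^{-m}$. Given an $A$-Frostman
$\nu$ and a probability measure $\mu$ on $[0,1)^2$, put
\[
 \Delta_m(\mu)=m-\int H_m(\pi_\alpha\mu)\,d\nu(\alpha).
\]
This quantity is convex in $\mu$ and is at most $m$.

\begin{lemma}\label{lem:block}
Let $s\in[0,2]$, $\eta\in(0,1)$, $K\ge1$, and $m\ge0$. Suppose that
$\mu(Q)\le K2^{-sj}$ for all squares $Q$ of generation $j$,
$0\le j\le m$. Then
\[
 \Delta_m(\mu)\le(1-\psi(s)+3\eta)m+C_1\log(2KA),
\]
where $C_1$ depends only on $\tau,s,\eta$.
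\end{lemma}

\begin{proof}
Write $\psi=\psi(s)$ and $\delta=2^{-m}$. Since $\Delta_m\le m$, we may
assume that $\psi>3\eta$. For the same reason, enlarging $C_1$, we may
assume that $m$ is large and $KA\le\delta^{-\zeta/2}$, with $\zeta$ from
Theorem~\ref{thm:RW}.

Move the mass of $\mu$ and of $\nu$ in each cell of generation $m$ to
its lower left corner or left endpoint. This preserves the masses of
cells of generation at most $m$. It moves $\pi_\alpha x$ by at most
$3\delta$, and so changes $\Delta_m$ by $O(1)$.

Let $I(x,\alpha)$ be the dyadic $\delta$-interval containing
$\pi_\alpha x$. Call a pair of atoms $(x,\alpha)$ \emph{heavy} if
$\pi_\alpha\mu(I(x,\alpha))\ge\delta^{\psi-2\eta}$. If the heavy pairs
have $\mu\times\nu$-mass at most $\eta$, then
\[
 \int H_m(\pi_\alpha\mu)\,d\nu\ge(1-\eta)(\psi-2\eta)m\ge(\psi-3\eta)m,
\]
as required. Suppose instead that their mass exceeds $\eta$.

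Atoms of mass below $\delta^3$ have total mass $O(\delta)$. Sort the
other atoms of each measure into at most $3m+1$ classes, with masses in
a class differing by at most a factor $2$. There are classes
$\mathcal X$ and $\Theta$ whose heavy pairs have mass at least
$\rho=\eta/(2(3m+1)^2)$. The atoms of $\mathcal X$ then have masses
between $\rho/(2|\mathcal X|)$ and $2/|\mathcal X|$, and likewise for
$\Theta$. Thus $\mathcal X\times\Theta$ has at least
$\rho|\mathcal X||\Theta|/4$ heavy pairs. At least
$\rho|\mathcal X|/8$ points of $\mathcal X$ therefore belong to
$M=\lceil\rho|\Theta|/8\rceil$ or more of these pairs.

The $\delta$-squares of these points form a
$(\delta,s,16K/\rho^2)$-set. For each such point $x$, choose $M$ of its
heavy pairs and take the tubes with parameter squares
$[\alpha,\alpha+\delta)\times I(x,\alpha)$. They contain $x$ and form a
$(\delta,\tau,16A/\rho^2)$-set. For large $m$, both constants are at
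most $\delta^{-\zeta}$. By heaviness, each slope contributes at most
$\delta^{-\psi+2\eta}$ tubes in total. Theorem~\ref{thm:RW} gives
\[
 |\Theta|\,\delta^{-\psi+2\eta}\ge M\delta^{-\psi+\eta}.
\]
Hence $\delta^\eta\ge\rho/8$, which is false for large $m$.
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Assume $\eta\le1$, and let $C'$ denote constants depending only on
$\tau,\eta$. We first prove that, if $g\le\Lambda$, then
\begin{multline}\label{eq:bounded}
 -\int H(\pi_\alpha g)\,d\nu\le\tau J(g)\\
 +\Bigl(\frac{1-\tau}2+\eta\Bigr)\log\Lambda+C'\log(2A).
\end{multline}

Let $\mu=g\,dx$, and note that $\Lambda\ge1$. Fix an integer
$R\ge6/(\tau\eta)$ and put $s_l=l/R$ for $0\le l\le2R$. Let $C_1\ge1$
serve in Lemma~\ref{lem:block} for every $s_l$, with $1/R$ in place of
$\eta$. Fix an integer $q\ge2R(2R+1)C_1$. Let $m=qT$ be the least
positive multiple of $q$ with $2^{\tau m}\ge2A\Lambda$. Thus
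\begin{equation}\label{eq:m}
 m\le\tau^{-1}\log(2A\Lambda)+q.
\end{equation}

\medskip\noindent\textbf{Step 1: Scales below $\delta=2^{-m}$.}
We use the Fourier argument of Falconer~\cite{F82}. Let
$p=\pi_\alpha g$, and let $\bar p$ be its average over dyadic
$\delta$-intervals. Both are supported in $[-1,2]$, and
$-H(\bar p)=m-H_m(\pi_\alpha\mu)$. Since $\ln z\le z-1$,
\[
 \int p\ln\frac p{1+\bar p}\le\int\frac{p(p-\bar p)}{1+\bar p}
 =\int\frac{(p-\bar p)^2}{1+\bar p}.
\]
Also $\int\bar p\ln(1+1/\bar p)\le3$. Adding these bounds gives
$H(\bar p)-H(p)\le C(1+\|p-\bar p\|_2^2)$. By Plancherel's theorem,
\begin{align*}
 \|p-\bar p\|_2^2
 &\le\frac1\delta\int_{-\delta}^{\delta}\|p(\cdot+z)-p\|_2^2\,dz\\
 &\le C\delta^\tau\int|\hat g(-\alpha r,r)|^2\,|r|^\tau dr.
\end{align*}

Let $\sigma$ be the image of $|r|^\tau dr\,d\nu(\alpha)$ under
$(r,\alpha)\mapsto(-\alpha r,r)$. For fixed $r$, an axis-parallel unit
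square confines $\alpha$ to an interval of length $1/|r|$. Every such
square therefore has $\sigma$-mass at most $A$. Fix a Schwartz function
$\chi$ equal to $1$ on $[0,1]^2$. Then $g=g\chi$, and Cauchy--Schwarz
gives $|\hat g|^2\le C|\hat g|^2*|\hat\chi|$. Hence
$\int|\hat g|^2d\sigma\le CA\|g\|_2^2\le CA\Lambda$. Since
$\delta^\tau A\Lambda\le1$, we obtain
\begin{equation}\label{eq:fine}
 -\int H(\pi_\alpha g)\,d\nu\le\Delta_m(\mu)+C.
\end{equation}

\medskip\noindent\textbf{Step 2: Choosing the blocks.}
Let $Q_j(x)$ be the square of generation $j$ containing $x$. The set
$E_*=\{x:\mu(Q_m(x))<2^{-3m}\}$ has mass at most $2^{-m}$. Partition its
complement according to the function
\[
 \phi(j)=\lfloor-\log\mu(Q_j(x))\rfloor,\quad
 j\in\Sigma=\{0,T,\dots,qT\}.
\]
There are at most $(3m+1)^q$ classes. Fix a class $E$ of positive mass,
and put $\lambda=\mu(\cdot\,|E)$.

For $0\le l\le2R$, let $j_l$ be the smallest minimizer of
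$\phi(j)-s_lj$ on $\Sigma$. Then $0=j_0\le j_1\le\dots\le j_{2R}$. Put
$j_{2R+1}=m$ and $m_l=j_{l+1}-j_l$.

For a square $Q$ of generation $j_l$ with $\lambda(Q)>0$, let
$\lambda^Q$ be $\lambda(\cdot\,|Q)$ rescaled to $[0,1)^2$. Suppose that
$Q'\subset Q$ has generation $j\le m$ and meets $E$. Round $j$ down to
$j'\in\Sigma$. Minimality of $j_l$ and the bound
$2^{-\phi(j_l)}\le2\mu(Q)$ give
\[
 \mu(Q')\le2^{-\phi(j')}\le2^{2T+1}\mu(Q)\,2^{-s_l(j-j_l)}.
\]
So Lemma~\ref{lem:block} applies to $\lambda^Q$ with parameters $s_l$,
$m_l$, and $K_Q=2^{2T+1}\mu(Q)/\mu(Q\cap E)$. By Jensen's inequality,
\[
 \sum_Q\lambda(Q)\log K_Q\le2T+1+\log\frac1{\mu(E)}.
\]

Conditional entropy is concave in the measure. Moreover, $\pi_\alpha Q$
meets at most three intervals of generation $j_l$, and translating a
grid changes entropy by $O(1)$. Therefore
\begin{multline*}
 H_{j_{l+1}}(\pi_\alpha\lambda)-H_{j_l}(\pi_\alpha\lambda)\\
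 \ge\sum_Q\lambda(Q)H_{m_l}(\pi_\alpha\lambda^Q)-C.
\end{multline*}
Sum over $l$, integrate over $\alpha$, and apply
Lemma~\ref{lem:block}. Since $2T(2R+1)C_1\le m/R$, we get
\begin{equation}\label{eq:blocks}
 \Delta_m(\lambda)\le\sum_{l=0}^{2R}(1-\psi(s_l))m_l
 +\frac{4m}R+C'\log\frac{2A}{\mu(E)}.
\end{equation}

\medskip\noindent\textbf{Step 3: Summing the blocks.}
The convex function $1-\psi$ lies below its piecewise linear interpolant
at $0,1,2$. That is,
\[
 1-\psi(s)\le\tau(1-s)^++\frac{1-\tau}2(2-s).
\]
For $l<2R$, minimality of $j_{l+1}$ gives
$\phi(j_{l+1})-\phi(j_l)\le(s_l+1/R)m_l$. Hence, for $i=1,2$,
\[
 \sum_{l<iR}(i-s_l)m_l\le i\,j_{iR}-\phi(j_{iR})+\frac mR.
\]
The mass $\mu(Q_j(x))$ is at most $\sqrt2\,2^{-j}Ug(x)$ and at most
$\Lambda4^{-j}$. So, for all $x\in E$ and $j\in\Sigma$,
\begin{align*}
 j-\phi(j)&\le\log Ug(x)+2,\\
 2j-\phi(j)&\le\log\Lambda+1.
\end{align*}
Substitution in \eqref{eq:blocks} yields
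\begin{multline*}
 \Delta_m(\lambda)\le\tau\int\log Ug\,d\lambda
 +\frac{1-\tau}2\log\Lambda\\
 +\frac{5m}R+C'\log\frac{2A}{\mu(E)}.
\end{multline*}

Now average over the classes, using convexity of $\Delta_m$. The set
$E_*$ contributes at most $m2^{-m}\le1$, and $\log Ug\ge-1$ on it. Also
$\sum_E\mu(E)\log(1/\mu(E))\le q\log(3m+1)+1$. After multiplication by
$C'$, this is at most $m/R$ plus a constant depending on $\tau,\eta$.
Thus
\[
 \Delta_m(\mu)\le\tau J(g)+\frac{1-\tau}2\log\Lambda
 +\frac{6m}R+C'\log(2A).
\]
With \eqref{eq:m} and \eqref{eq:fine}, this proves \eqref{eq:bounded}.

\medskip\noindent\textbf{Step 4: Unbounded densities.}
Put $N=\lceil\log^+g\rceil$, and write $g=\sum_i\theta_ig_i$, where
$g_i$ is $g$ conditioned on $\{N=i\}$. Then $g_i\le2^i/\theta_i$ and
$Ug_i\le Ug/\theta_i$. We have
$\bar N:=\sum_ii\theta_i\le|H(g)|+2$. Comparison with a geometric
distribution gives $\sum_i\theta_i\log(1/\theta_i)\le\eta\bar N+C'$.
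Apply \eqref{eq:bounded} to each $g_i$ and use concavity of entropy.
This gives \eqref{eq:ineq} with $3\eta$ in place of $\eta$, which
suffices.
\end{proof}

\section{The Conditions and the Bound Are Sharp}\label{sec:sharp}

The first construction below adapts the digit construction of small
Kakeya sets; see Keich~\cite{Kei}. The third follows the use of
well-approximable slopes by Kaufman and Mattila~\cite{KM}.

\begin{theorem}[Counterexamples]\label{thm:sharp}
In each case below there are $f_n,f\in\Pc$ with the stated properties.
In \textup{(i)} and \textup{(ii)}, the sequence
$\eps_n=\frac12\|f_n-f\|_1$ is any prescribed null sequence in $(0,1)$.
\begin{enumerate}
\item[\textup{(i)}] Let $1\le k<d$ and $c>0$. Then $\kappa=c$ and
$L_n(W)\to0$ for one $W$, while $\liminf L_n(V)\ge c$ for almost every
$V$. If $d=2$, this holds for every $V\ne W$.
\item[\textup{(ii)}] Let $d=2$, and suppose that \eqref{eq:sum} fails.
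Then $H(f_n)$ is bounded and $L_n(W)\to0$ for one $W$, while
$\limsup L_n(V)>0$ on a set of positive measure.
\item[\textup{(iii)}] Let $d=2$ and $0\le a<D/2<\infty$. Then
\eqref{eq:sum} holds, $D_n\to D$, $a_n\to a$, and \eqref{eq:dim} is an
equality for all $t\in(a,D/2)$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:recipe}, dilate into $B$, and compute losses by
Lemma~\ref{lem:reduce}. It suffices to define $g_n$ for large $n$. Let
$Z_1,Z_2,\dots$ be uniform on $[0,1]$, independent of each other and of
the discrete variables below.

\medskip\noindent\textbf{(i):}
Put $N=\lceil e^{c/\eps_n}\rceil$ and
\[
 t_j=(\log N)\sin\frac{4\pi j}N,\qquad \beta=\frac{4\pi\log N}N,
\]
so that $|t_i-t_j|\le\beta|i-j|$. Take independent fair bits
$\omega_1,\dots,\omega_N$. Let $g_n$ be the density of the vector $X$
with
\begin{align*}
 X_1&=\sum_{j=1}^N\omega_j2^{-j}+2^{-N}Z_1,\\
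 X_2&=-\sum_{j=1}^Nt_j\omega_j2^{-j}+2^{-N}Z_2,
\end{align*}
$X_i=Z_i$ for $3\le i\le k+1$, and $X_i=2^{-N}Z_i$ for $i>k+1$. The
supports are uniformly bounded, because $|t_j|\le\beta j$.

The marginal on $W=\operatorname{span}(e_1,e_3,\dots,e_{k+1})$ is
uniform on a unit cube, so $L_n(W)\to0$. Since $X_1$ determines the
bits, $H(g_n)=-(d-k)N\log2$. This gives $\kappa=c$.

Almost every $V$ projects bijectively onto
$\operatorname{span}(e_2,\dots,e_{k+1})$, and for $d=2$ every $V\ne W$
does. Such a $V$ contains a vector $v$ with $v_2=1$ and
$v_3=\dots=v_{k+1}=0$. Then
\[
 \langle v,X\rangle=\sum_{j=1}^N(v_1-t_j)\omega_j2^{-j}+O_v(2^{-N}).
\]
Once $\log N\ge|v_1|$, there is an integer $m\in[0,N/2]$ with
$|v_1-t_m|\le\beta$. For this $m$,
\[
 \sum_{j>m}|v_1-t_j|2^{-j}\le\beta2^{-m}\sum_{i\ge1}(1+i)2^{-i}
 =3\beta2^{-m}.
\]
The first $m$ bits take $2^m$ values. So $\langle v,X\rangle$ lies in a
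set of measure at most $3\beta+O_v(2^{-N/2})$. By the chain rule, for
large $n$,
\[
 H(g_{n,V})\le-\log N+\log\log N+C.
\]
Hence $\liminf L_n(V)\ge c$.

\medskip\noindent\textbf{(ii):}
Choose $t>0$ such that $\delta_n=e^{-t/\eps_n}$ has infinite sum. By
sweeping repeatedly across $I=[\pi/4,3\pi/4]$, choose $\theta_n\in I$
such that each $\theta\in I$ satisfies $|\theta-\theta_n|\le\delta_n$
infinitely often. Let $g_n$ be uniform on a centered
$\delta_n\times1$ rectangle whose short side has direction $\theta_n$.
Then $D_n\to t$. The horizontal marginal of $g_n$ is bounded by
$\sqrt2$, so the horizontal loss tends to zero. When
$|\theta-\theta_n|\le\delta_n$, the projection of the rectangle onto the
line of direction $\theta$ has length at most $2\delta_n$. Thus
$\limsup L_n\ge t$ throughout $I$.

\medskip\noindent\textbf{(iii):}
Put $N=2^n$ and $\eps_n=(D-2a)/(2\log N)$, so that \eqref{eq:sum} holds.
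Let $(I_1,I_2)$ be uniform on $\{0,\dots,N-1\}^2$, and let $g_n$ be the
density of $e^{-a/\eps_n}Y$, where
\[
 Y=N^{-1}(I_1,I_2)+N^{-2}(Z_1,Z_2).
\]
The entropy of $Y$ is $-2\log N$, so $D_n\to D$. The scaling factor
gives $L_n\ge a-o(1)$ uniformly. Since $\sqrt2$ is badly approximable,
the $N^2$ values of $(I_2-\sqrt2I_1)/N$ are separated by a constant
times $N^{-2}$. Hence $\pi_{\sqrt2}Y$ has a uniformly bounded density,
and $a_n\to a$.

Fix $t\in(a,D/2)$ and put $\tau=(D-2t)/(D-2a)$. Consider the slopes
$\alpha\in[0,1]$ for which $|\alpha-p/q|\le q^{-2/\tau}$ has integer
solutions with $q$ arbitrarily large. By the Jarn\'{\i}k--Besicovitch
theorem~\cite[Thm.~10.3]{Fbook}, they form a set of dimension $\tau$.
Given such a solution, choose $n$ with $(N/2)^\tau<q\le N^\tau$. Then
$|\alpha-p/q|\le4N^{-2}$. So $\pi_\alpha Y$ lies in $[-1,1]$ and within
$5N^{-2}$ of $(qN)^{-1}\mathbb Z$, hence in a set of measure at most
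$CN^{\tau-1}$. For the corresponding line $V$,
\[
 \limsup_nL_n(V)\ge a+(1-\tau)\frac{D-2a}2=t.
\]
Therefore $\dimH E_t\ge\tau$.
\end{proof}

By Fatou's lemma, the sequence in (i) attains equality in
\eqref{eq:gap}. The hypothesis $\kappa=0$ thus cannot be replaced by
$\kappa\le c$ for any $c>0$, however fast the densities converge. In
this example, different directions detect the concentration at different
scales. The number of scales is about $|H(g_n)|$, which accounts for the
logarithm in \eqref{eq:every}.

\section{Conclusion}

For densities of finite entropy converging in total variation on a
bounded domain with $\kappa=0$, the average marginal loses
asymptotically no more entropy than the best one. The loss vanishes
exactly when $\{f_n|\log Uf_n|\}$ is uniformly integrable
(Theorem~\ref{thm:main}), and the condition on $\kappa$ is optimal
(Theorem~\ref{thm:sharp}). With bounded joint entropies, one convergent
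marginal entropy still gives convergence in mean under weak convergence
(Theorem~\ref{thm:weak}). In the plane, under \eqref{eq:sum}, a finite
joint loss and the least marginal loss determine the largest possible
dimension of the exceptional sets (Theorem~\ref{thm:dim}). We have not
determined this dimension for $d\ge3$, nor the weakest tail condition
that can replace bounded support (Example~\ref{ex:unbounded}).

\end{document}
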